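# Strongly Consistent Local Variable Selection for Nonparametric Nonlinear Systems under Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider data from the system $y_{k+1}=f(y_k,\dots,y_{k+1-p},u_k,\dots,u_{k+1-q})+\varepsilon_{k+1}$ with $f$ unknown, and the problem of deciding which partial derivatives of $f$ vanish at a given point. We give a recursive algorithm that almost surely makes only finitely many wrong decisions. It needs martingale difference noise with bounded conditional variance, a known order for the first-order Taylor remainder of $f$, and a local excitation condition. It allows feedback and needs no mixing, stationarity or regressor density. For Gaussian noise and recurrent regressors, including all stationary ergodic ones, the excitation condition is also necessary for every algorithm. For Gaussian noise, no algorithm is consistent if $f$ is only known to be continuously differentiable. Under general nonstationary feedback our sufficient and necessary conditions differ, and an example shows that the necessary one is not sufficient.**

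## I. INTRODUCTION

Nonparametric identification deteriorates quickly as the number of regressors grows, so it is useful to know which regressors matter near an operating point. We study this question for the nonlinear autoregressive system with exogenous inputs

$$y_{k+1}=f(y_k,\dots,y_{k+1-p},u_k,\dots,u_{k+1-q})+\varepsilon_{k+1},\qquad k\ge1,\tag{1}$$

with input $u_k$, output $y_k$ and noise $\varepsilon_k$.

Ren, Zhao and Gao [1] threshold a local linear estimator. Their main result, Theorem 2, shows that the contributing variables are found almost surely after finitely many steps. It assumes that $f$ is twice differentiable and that the regressors are stationary and geometrically $\phi$-mixing, with a smooth density positive at the point of interest. Penalized kernel methods were earlier shown to select correctly in probability [2] and almost surely [3], and independent data are treated in [4]. As far as we know, all these analyses use independence or mixing together with a regressor density. They do not cover quantized inputs or feedback with a vanishing dither.

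Mixing has been removed in related problems. Function values can be estimated from ergodic data [5], and from arbitrary adapted regressors with sub-Gaussian martingale noise [6]. Neither paper treats derivatives or selection. For linear systems under feedback, estimation [7] and selection [8] are consistent under growth conditions on the extreme eigenvalues of the information matrix. For deterministic designs, there is a general theory of estimating linear functionals [9], [10].

This paper makes three contributions.

First, we obtain the conclusion of [1, Theorem 2], by a new recursive algorithm, for any adapted regressors that satisfy a local excitation condition (Theorem 1). The noise is a martingale difference sequence with bounded conditional variance. The Taylor remainder may have any prescribed order $o(r)$ at distance $r$. Excitation may accumulate arbitrarily slowly, and it is needed only for the variable being decided.

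Second, for Gaussian noise we prove converses that apply to all algorithms (Theorem 2). They give necessary and sufficient excitation conditions for recurrent regressors and, with a batch variant of the algorithm, for deterministic regressors (Theorem 3). They also give the exact dither threshold in a nonstationary closed loop (Example 1), and show that the remainder assumption cannot be weakened to continuous differentiability.

Third, if at most $d$ variables contribute, only directions with at most $2d$ nonzero entries need excitation (Theorem 4). Under the assumptions of [1], the algorithm also attains the optimal convergence exponent (Theorem 5).

Section II describes the algorithm and Section III analyzes it. Section IV works out two closed-loop examples, and Section V concludes. Technical proofs are in the Appendix.

## II. RECURSIVE VARIABLE SELECTION ALGORITHM

Put $n=p+q$ and $\varphi_k=[y_k,\dots,y_{k+1-p},u_k,\dots,u_{k+1-q}]^T$. The theorems do not use the shift structure of $\varphi_k$, so vector inputs are also allowed. Fix $\varphi^*\in\mathbb R^n$ and write

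$$x_k=\varphi_k-\varphi^*,\qquad r_k=\|x_k\|,\qquad \operatorname{soft}(t,\kappa)=\operatorname{sgn}(t)(|t|-\kappa)_+ .$$

The $j$-th entry of a vector $v$ is $v(j)$, and $\mathbf e_j$ is the $j$-th unit vector.

*Definition 1* ([1]–[3]): Let $g=\nabla f(\varphi^*)$. Variable $j$ *contributes* at $\varphi^*$ if $g(j)\ne0$.

*Definition 2:* A *modulus* is a continuous function $\omega$ on $[0,1]$, positive on $(0,1]$, with $\omega(r)/r\to0$ as $r\to0$. The class $\mathcal C_\omega$ consists of the Borel functions $f$ for which some vector $g$ and constant $C$ satisfy

$$|f(\varphi^*+x)-f(\varphi^*)-g^Tx|\le C\omega(\|x\|),\qquad \|x\|\le1.\tag{2}$$

The constant $C$ is unknown. The choice $\omega(r)=r^2$ covers the functions in [1]. The single choice $\omega(r)=r/\log(e/r)$ covers all functions with a Hölder continuous gradient, whatever the exponent.

---

**Algorithm 1** Dead-Zone Variable Selection

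**Initialization:** Choose a modulus $\omega$. There is one *channel* for each $j=0,\dots,n$. In channel $j\ge1$, let $z_k$ be $x_k$ with its $j$-th entry set to zero. In channel $0$, let $z_k=x_k$ and use the convention $x_k(0)=1$.

Each channel starts in *stage* $m=1$ and has *filters* $l=0,1,\dots$. The state $(W,T,A,Y)\in\mathbb R^n\times\mathbb R^3$ of each filter starts at zero. Put $\eta_0=0$ and $\eta_l=2^{-l}$ for $l\ge1$.

**Step 1. Recursion.** If $r_k\le1$, every filter with $2^l\le k$ computes

$$\Delta_k=x_k(j)-W^Tz_k,\qquad a_k=2^{-l}\operatorname{soft}\big(\Delta_k,\;2^m\omega(r_k)+\eta_lr_k\big)\tag{3}$$

and updates

$$(W,T,A,Y)\leftarrow(W,T,A,Y)+a_k\big(z_k,\;x_k(j),\;1,\;y_{k+1}\big).\tag{4}$$

In all other cases $a_k=0$.

When some filter reaches $T\ge4^m$, stage $m$ is complete. Take the lowest such filter and store $\bar Y_{j,m}=Y/T$ and $\bar A_{j,m}=A/T$. Then reset all filters of the channel and start stage $m+1$.

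**Step 2. Selection.** After $N$ observations, let $i_N$ be the last completed stage of channel $0$. For $j\ge1$, let $m=m_{j,N}$ be the largest completed stage of channel $j$ with

$$|\bar A_{j,m}|\,i_N2^{-i_N}\le m2^{-m}.\tag{5}$$

Set

$$\hat g_N(j)=\bar Y_{j,m}-\bar A_{j,m}\bar Y_{0,i_N},\qquad \tilde g_N(j)=\hat g_N(j)\,1\{|\hat g_N(j)|>m2^{-m}\}.\tag{6}$$

Both are zero if the required stages do not exist. Select variable $j$ if $\tilde g_N(j)\ne0$.

---

*Remark 1:* Channel $j\ge1$ predicts the $j$-th regressor from the others and uses the prediction error as an instrument. The dead zone discards errors too small to be distinguished from the Taylor remainder. Channel $0$ estimates $f(\varphi^*)$. No matrix is inverted and no past sample is revisited. Each sample costs $O(n^2\log N)$ operations, and the memory has the same order.

*Remark 2:* Soft-thresholded weights come from approximately linear models [9] and direct weight optimization [11], where they solve a batch problem. Building predictable weights online to undo the effect of feedback is the idea of [12]. Dead zones are classical in adaptive control [13].

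## III. THEORETICAL PROPERTIES OF THE ALGORITHM

The positive results rest on two assumptions.

**A1)** The sequences $\{\varphi_k\}$ and $\{\varepsilon_k\}$ are adapted to a filtration $\{\mathscr F_k\}$, with $E[\varepsilon_{k+1}|\mathscr F_k]=0$ and $\sup_kE[\varepsilon_{k+1}^2|\mathscr F_k]<\infty$ a.s.

**A2)** $f\in\mathcal C_\omega$, where $\omega$ is the modulus used by the algorithm.

The negative results use the following setting.

**A3)** The noise is iid $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The initial values and inputs come from a causal mechanism that is the same for all $f$ and may use randomness independent of the noise. The resulting law is denoted by $P_f$.

To measure excitation, put $V_j=\{v\in\mathbb R^n:v(j)=1\}$ and

$$D_k(v,L,\eta)=\big(|v^Tx_k|-L\omega(r_k)-\eta r_k\big)_+^2\,1\{r_k\le1\},\qquad D=\sum_kD_k.$$

For variable $j$, consider three conditions on a sample path.

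**E0)** $D(v,L,0)=\infty$ for all $v\in V_j$ and $L>0$.

**E1)** For all $v\in V_j$ and $L>0$, there is $\eta>0$ with $D(v,L,\eta)=\infty$.

**E2)** There is an integer $\tau\ge1$ such that, for every integer $L\ge1$,

$$\sum_k\ \inf_{v\in V_j,\ \|v\|\le L}E\big[D_{k+\tau}(v,L,0)\,\big|\,\mathscr F_k\big]=\infty.$$

In E2), the expectations are taken under a regular conditional law of $x_{k+\tau}$. Condition E1) strengthens E0) by an arbitrarily small angular margin. Condition E2) needs no margin and suits excitation by fresh randomness.

*Remark 3:* Call a unit vector $u$ *excited* if, for every $\delta>0$,

$$\sum_k r_k^2\,1\{0<r_k\le\delta,\ \|x_k/r_k-u\|\le\delta\}=\infty.$$

If $\mathbf e_j$ lies in the span of the excited vectors, then E1) holds for every modulus. Indeed, each $v\in V_j$ has $v^Tu\ne0$ for some excited $u$. For small $\delta$ and $\eta$, the samples counted above then satisfy $D_k\ge(v^Tu)^2r_k^2/4$.

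Under the assumptions of [1], the regressors are ergodic and their support contains a ball around $\varphi^*$. Every direction is then almost surely excited. The martingale property in A1) is also used in [1], in the proof of its Lemma 2.

The analysis needs three lemmas.

*Lemma 1:* Throughout stage $m$, filter $l$ of any channel satisfies

$$\tfrac12\|W\|^2+\sum_k\Big(2^{l-1}a_k^2+2^m|a_k|\omega(r_k)+\eta_l|a_k|r_k\Big)\le T\le2\cdot4^m,\tag{7}$$

where the sum runs over the updates made so far in the stage.

*Lemma 2:* Assume A1) and A2). Almost surely, in every channel that completes all its stages,

$$\bar Y_{0,m}-f(\varphi^*)=o(m2^{-m}),\qquad \bar Y_{j,m}-\bar A_{j,m}f(\varphi^*)-g(j)=o(m2^{-m})\quad(j\ge1).\tag{8}$$

*Lemma 3:* Assume A1). Almost surely, if E1) or E2) holds for variable $j$, then channels $0$ and $j$ complete all their stages.

*Proof of Lemmas 1–3:* See Appendices A–C. ∎

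The main result follows.

***Theorem 1:*** Assume A1) and A2). There is an event $\Omega_0$ of probability one with the following property. On every path in $\Omega_0$ on which E1) or E2) holds for variable $j$, we have $m_{j,N}\to\infty$,

$$\hat g_N(j)-g(j)=o\big(m_{j,N}2^{-m_{j,N}}\big),\qquad \tilde g_N(j)\to g(j),\tag{9}$$

and there is a finite $N_0$ such that

$$\tilde g_N(j)=0\iff g(j)=0\qquad\text{for all }N\ge N_0.\tag{10}$$

*Proof:* Let $\Omega_0$ be the event on which Lemmas 2 and 3 hold. By Lemma 3, $i_N\to\infty$. Each fixed stage $m$ is therefore eventually completed and satisfies (5), so $m_{j,N}\to\infty$. With $m=m_{j,N}$, (8) and (5) give

$$|\hat g_N(j)-g(j)|\le o(m2^{-m})+|\bar A_{j,m}|\,o(i_N2^{-i_N})=o(m2^{-m}).$$

If $g(j)=0$, the estimate eventually stays below the threshold in (6). If $g(j)\ne0$, it eventually stays above the threshold, which tends to zero. ∎

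We turn to the converses. A *rule* is any sequence of possibly randomized decisions based on the first $N$ observations. It may know $\sigma$ and the input mechanism. It is *consistent* at $f$ for variable $j$ if its decision about $j$ is correct with probability tending to one. This requirement is weaker than (10) holding almost surely.

***Theorem 2:*** Assume A3).

(i) Let $f\in\mathcal C_\omega$, and suppose that $P_f\{D(v,L,0)<\infty\}>0$ for some fixed $v\in V_j$ and $L>0$. Then there is $f'\in\mathcal C_\omega$, with $f'-f$ bounded, such that no rule is consistent for variable $j$ at both $f$ and $f'$.

(ii) Whatever the input mechanism, no rule is consistent for variable $j$ at every bounded function with a bounded continuous gradient.

*Proof:* (i) Let $\lambda=-g(j)$ if $g(j)\ne0$, and $\lambda=1$ otherwise. Put $f'=f+h$, where

$$h(\varphi^*+x)=\lambda\operatorname{soft}\big(v^Tx,L\omega(\|x\|)\big)1\{\|x\|\le1\}.\tag{11}$$

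Then $f'\in\mathcal C_\omega$ has gradient $g+\lambda v$, so variable $j$ contributes to exactly one of $f$ and $f'$.

The likelihood ratio of $P_{f'}$ to $P_f$ after $N$ observations is

$$Z_N=\exp\Big(\sigma^{-2}\sum_{k\le N}\big[h(\varphi_k)\varepsilon_{k+1}-\tfrac12h(\varphi_k)^2\big]\Big).$$

Under $P_f$ this is a nonnegative martingale. Its limit $Z_\infty$ is almost surely positive on the event where $\sum_kh(\varphi_k)^2=\lambda^2D(v,L,0)$ is finite, since $\sum_kh(\varphi_k)\varepsilon_{k+1}$ converges there. By Fatou's lemma,

$$P_{f'}(B)\ge E_f[Z_\infty1_B]\tag{12}$$

for all finite-horizon events $B$, and hence for all events by the monotone class theorem.

Let $B_N$ be the event that the $N$-th decision is the one that is correct for $f$. If $P_f(B_N)\to1$, then $\liminf_N P_{f'}(B_N)\ge E_fZ_\infty>0$. The rule is therefore not consistent at $f'$.

(ii) We use a category argument of the kind found in [14], [15]. Let $q_N(f)$ be the probability of selecting $j$ at time $N$. Pinsker's inequality gives

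$$|q_N(f)-q_N(f')|\le\sqrt N\,\|f-f'\|_\infty/(2\sigma).\tag{13}$$

Let $X$ be the Banach space of the functions in (ii) with $\partial_jf(\varphi^*)=0$, normed by $\|f\|_\infty+\|\nabla f\|_\infty$. If the rule is consistent on $X$, the closed sets

$$F_M=\{f\in X:q_N(f)\le\tfrac12\text{ for all }N\ge M\}$$

cover $X$. By Baire's theorem, some $F_M$ contains a ball, centered at $f_0$, say.

For $0<t\le1$, put $\psi_t(\varphi)=t\sin\big((\varphi(j)-\varphi^*(j))/t\big)$. These functions have norm at most $2$ and satisfy $\partial_j\psi_t(\varphi^*)=1$. Hence, for a small fixed $b>0$, we have $f_0+b(\psi_1-\psi_t)\in F_M$ for all $t$. Letting $t\to0$ and using (13) gives $q_N(f_0+b\psi_1)\le\frac12$ for all $N\ge M$. Since variable $j$ contributes to $f_0+b\psi_1$, the rule is not consistent there. ∎

The sufficient and necessary conditions meet in two broad cases. Call the regressors *recurrent on* a deterministic closed set $S$ if, almost surely, $x_k\in S$ for all large $k$ and every point of $S$ is a limit point of $\{x_k\}$. By the ergodic theorem, every stationary ergodic sequence is recurrent on the support of its marginal law.

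***Theorem 3:*** (i) Assume A1) and A2), and let the regressors be recurrent on $S$. If

$$\sup_{x\in S,\ 0<\|x\|\le1}\frac{|v^Tx|}{\omega(\|x\|)}=\infty\qquad\text{for every }v\in V_j,\tag{14}$$

then (9) and (10) hold almost surely. If (14) fails and A3) holds, then no rule is consistent for variable $j$ at both $f$ and a certain $f'\in\mathcal C_\omega$.

(ii) Let $\{\varphi_k\}$ be deterministic. Under A1) and E0), a batch variant of Algorithm 1 satisfies (9) and (10) almost surely for every $f\in\mathcal C_\omega$. If E0) fails and A3) holds, no rule is consistent for variable $j$ on all of $\mathcal C_\omega$.

*Proof:* (i) Assume (14), and fix $v\in V_j$ and $L>0$. The ratio in (14) is bounded for $\frac12\le\|x\|\le1$. So some $x\in S$ with $0<\|x\|<\frac12$ has $|v^Tx|>L\omega(\|x\|)$. By continuity, for small $\eta$ we have $D_k(v,L,\eta)\ge\eta^2$ whenever $x_k$ lies in a certain neighborhood of $x$. This happens infinitely often, so E1) holds and Theorem 1 applies.

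If (14) fails, then for some $v$ and $L$ we have $D_k(v,L,0)=0$ for all large $k$, almost surely. Theorem 2(i) then applies.

(ii) Necessity is Theorem 2(i). For sufficiency we use batch weights in the spirit of [9]–[11]. Keep channel $0$ and Step 2. Condition E0) forces $\liminf r_k=0$, so channel $0$ completes all its stages, as shown in Appendix C.

For stage $m$ of channel $j$, let $W$ minimize the strictly convex function

$$F_N(W)=\|W\|^2+\sum_{k\le N}a_k(W)^2,$$

where $a_k(W)=\operatorname{soft}\big(x_k(j)-W^Tz_k,\,2^m\omega(r_k)\big)1\{r_k\le1\}$. At the minimizer, $W=\sum_ka_kz_k$. Defining $T$, $A$ and $Y$ by the sums in (4), we obtain

$$T=\|W\|^2+\sum_k\big(a_k^2+2^m|a_k|\omega(r_k)\big)\ge\min F_N.\tag{15}$$

Suppose that $\min F_N\le B$ for all $N$. The nonempty nested compact sets $\{W:W(j)=0,\ F_N(W)\le B\}$ then have a common point $W$. It satisfies $D(\mathbf e_j-W,2^m,0)<\infty$, contrary to E0).

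Thus $T\ge4^m$ for some $N$, and we complete stage $m$ at the first such $N$. The weights are deterministic and satisfy $\sum_k(a_k/T)^2\le4^{-m}$. Hence Appendix B, with (15) in place of (7), proves (8). The proof of Theorem 1 now applies. ∎

The conclusion of [1] suggests combining variable selection with compressive sensing. Suppose that at most $d\ge1$ variables contribute, with $d$ known.

For each $U\subset\{1,\dots,n\}$ with $|U|\le2d$, run channel $0$ and the channels $j\in U$. In this run, set the entries of $x_k$ outside $U$ to zero but leave $r_k$ unchanged. Let $\hat I_N(U)$ be the selected set. Output a set $I$ with $|I|\le d$ such that

$$\hat I_N(I\cup I')=I\qquad\text{for all }I'\text{ with }|I'|\le d,\tag{16}$$

or the empty set if there is none. This takes $O(n^{2d})$ runs. The count $2d$ below is the familiar one from noiseless sparse recovery [16].

***Theorem 4:*** Assume A1) and A2), with at most $d$ contributing variables. Consider the paths on which, for every $L>0$ and every $v\ne0$ with at most $2d$ nonzero entries, $D(v,L,\eta)=\infty$ for some $\eta>0$. On almost all these paths, the output equals the contributing set for all large $N$.

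Conversely, assume A3). Suppose that for some such $v$ and $L$, the input mechanism forces $D(v,L,0)<\infty$ a.s. under every $f$. Then no rule consistently recovers the contributing set for all $f\in\mathcal C_\omega$ with at most $d$ contributing variables.

*Proof:* Let $I^*$ be the contributing set. If $U\supset I^*$, zeroing the entries outside $U$ leaves $g^Tx_k$ unchanged and preserves $\|z_k\|\le r_k$. The vectors $v$ arising in Appendix C are then supported in $U$. So the proof of Theorem 1 gives $\hat I_N(U)=I^*$ for all large $N$. Hence $I^*$ eventually satisfies (16), and every other $I$ eventually violates it at $I'=I^*$.

For the converse, write $v=g'-g$, where $g$ and $g'$ have disjoint supports of size at most $d$. Take $f(\varphi)=g^T(\varphi-\varphi^*)$ and $f'=f+h$, with $h$ from (11) and $\lambda=1$. Their contributing sets differ, and (12) rules out consistency at both. ∎

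For example, Theorem 4 covers regressors that are recurrent on a hyperplane through the origin whose normal has more than $2d$ nonzero entries. Without sparsity, the gradient is not identifiable there.

The last theorem shows that the added generality does not slow convergence in the setting of [1].

***Theorem 5:*** Assume A1) and A2) with $\omega(r)=r^2$. Let $\{\varphi_k\}$ be stationary and $\phi$-mixing with summable coefficients. Suppose that $\varphi_k$ has a density bounded away from zero and infinity near $\varphi^*$. Then

$$\|\hat g_N-g\|+\|\tilde g_N-g\|=o\big(N^{-1/(n+4)}\log N\big)\quad\text{a.s.}\tag{17}$$

*Proof:* See Appendix D. ∎

The gradient bound in [1, Theorem 1] decays more slowly than $N^{-1/(4n+8)}$. The exponent in (17) is not new. It is the minimax exponent [17], and local polynomial estimators attain it up to logarithms under mixing [18].

## IV. EXAMPLES

Both examples are analytical. They use A3) and $\omega(r)=r^2$.

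*Example 1 (vanishing dither):* Let $q=1$ and $p\ge1$, and let $f\in\mathcal C_\omega$ be bounded. With $\mathbf y_k=[y_k,\dots,y_{k+1-p}]^T$, apply

$$u_k=\pi(\mathbf y_k)+k^{-\gamma}\zeta_k,\qquad\gamma>0.$$

Here $\pi$ is twice continuously differentiable, and the $\zeta_k$ are iid uniform on $[-1,1]$ and independent of the noise. Take $\varphi^*=(\mathbf y^*,\pi(\mathbf y^*))$. The exact threshold is as follows.

- If $\gamma\le2/(p+4)$, Algorithm 1 almost surely finds the contributing set after finitely many steps.
- If $\gamma>2/(p+4)$, no rule is consistent for the input variable at all bounded $f\in\mathcal C_\omega$.

To prove this, put $t=k^{-\gamma}$ and $\chi=\mathbf y_k-\mathbf y^*$, and let $\mathscr F_k$ be generated by the initial values, noise and dither up to time $k$. Since $f$ is bounded and the noise is Gaussian, the conditional density of $\chi$ given $\mathscr F_{k-p}$ lies between fixed positive constants on the unit ball. The dither $\zeta_k$ is independent of $(\chi,\mathscr F_{k-p})$.

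For $v=(v',v(n))\in V_j$ with $\|v\|\le L$, and for $\|\chi\|\le1$,

$$v^Tx_k=w^T\chi+v(n)t\zeta_k+O(\|\chi\|^2),\qquad w=v'+v(n)\nabla\pi(\mathbf y^*).$$

Moreover $r_k^2=O(\|\chi\|^2+t^2)$ and $\|w\|+|v(n)|\ge c>0$. These bounds are uniform in $v$.

Fix a small $\delta>0$ and consider the event

$$\|\chi\|\le\delta\sqrt t,\qquad w^T\chi\ge\tfrac12\delta\sqrt t\,\|w\|,\qquad v(n)\zeta_k\ge\tfrac12|v(n)|.$$

Its conditional probability is at least a constant times $t^{p/2}$. On it, for large $k$,

$$|v^Tx_k|-Lr_k^2\ge ct/2-O(\delta^2t+t^2)\ge ct/4.$$

So the terms in E2), with $\tau=p$, are at least a constant times $k^{-\gamma(p+4)/2}$. Their sum diverges if $\gamma\le2/(p+4)$, and Theorem 1 applies.

Conversely, take $v=(-\nabla\pi(\mathbf y^*),1)$ and $L$ large. Then $D_k(v,L,0)\le(t-\|\chi\|^2)_+^2$, whose expectation is $O(k^{-\gamma(p+4)/2})$. This is summable if $\gamma>2/(p+4)$, and Theorem 2(i) applies.

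*Example 2 (E0) is not sufficient under feedback):* We adapt the feedback mechanism of Lai and Wei [7, Example 1]. Take a static system with two inputs, $\varphi^*=0$ and $\sigma=1$. Put

$$\varphi_k=s_k[1,t_k]^T,\qquad s_k=k^{-1/3},\qquad t_k=b_k\sum_{i<k}s_iy_{i+1},\qquad b_k=\Big(1+\sum_{i<k}s_i^2\Big)^{-1}.$$

Let $P_a$ be the law for $f=a\varphi(1)$ and $P_*$ the law for $f=\varphi(2)$. Let $Q$ be the mixture of the $P_a$ over $a\sim\mathcal N(0,1)$. Under $Q$, $t_k$ and $b_k$ are the posterior mean and variance of $a$.

The innovations $y_{k+1}-s_kt_k$ determine the data. They are independent centered Gaussians, with variance $1$ under $P_*$ and variance $1+s_k^2b_k=1+O(1/k)$ under $Q$. By Kakutani's theorem [19], such product laws are equivalent when the variance differences are square summable.

A rule that is consistent for variable $2$ under every $P_a$ selects it with $Q$-probability tending to zero. By equivalence, the same holds under $P_*$. So no rule is consistent for all these systems.

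Nevertheless, E0) holds almost surely for each of them, with $j=2$. Under $P_a$ we have $t_k\to a$ and $\sum_kr_k^4<\infty$. Thus $D(v,L,0)=\infty$ exactly when $\sum_ks_k^2(v(1)+t_k)^2=\infty$, which is clear unless $v(1)=-a$.

If $\sum_ks_k^2(t_k-a)^2$ were finite with positive $P_a$-probability, the argument for (12) would give $P_*\{\lim t_k=a\}>0$. This is impossible, because $\lim t_k$ is standard normal under $Q$. So E0) holds a.s. under every $P_a$, hence under $Q$ and $P_*$.

## V. CONCLUSION

With martingale difference noise of bounded conditional variance and a known remainder order, local excitation suffices to identify the contributing variables almost surely in finite time. For Gaussian noise and the class $\mathcal C_\omega$, we have found the exact excitation required for recurrent regressors, for deterministic regressors, and in the dithered loop of Example 1.

We have not found a condition that is both necessary and sufficient under arbitrary nonstationary feedback. Example 2 shows that E0) is not such a condition. Our results are asymptotic in fixed dimension, and finite-sample performance remains to be studied.

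## APPENDIX

We use the following conditional Borel–Cantelli lemma.

*Lemma 4* ([20]): Let $\{\xi_k\}$ be nonnegative, uniformly bounded and adapted to $\{\mathscr G_k\}$. Almost surely, $\sum_k\xi_k$ and $\sum_kE[\xi_k|\mathscr G_{k-1}]$ converge or diverge together.

### A. Proof of Lemma 1

Let $\kappa_k=2^m\omega(r_k)+\eta_lr_k$. By (3), $a_k\Delta_k=2^la_k^2+|a_k|\kappa_k$. Since $\|z_k\|\le1$, one update increases $T-\frac12\|W\|^2$ by

$$a_k\Delta_k-\tfrac12a_k^2\|z_k\|^2\ge2^{l-1}a_k^2+|a_k|\kappa_k.$$

Summing gives the first inequality in (7).

Before any update we have $T<4^m$, and hence $\|W\|<\sqrt2\,2^m$. The update therefore adds at most $|\Delta_k|\le1+\sqrt2\,2^m\le4^m$ to $T$. ∎

### B. Proof of Lemma 2

Write $y_{k+1}=f(\varphi^*)+g^Tx_k+\rho_k+\varepsilon_{k+1}$, where $|\rho_k|\le C\omega(r_k)$ if $r_k\le1$. For the filter that completes stage $m$ of channel $j\ge1$,

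$$Y=f(\varphi^*)A+g(j)T+g^TW+\sum_ka_k\rho_k+\sum_ka_k\varepsilon_{k+1}.$$

In channel $0$ the same identity holds with the first two terms replaced by $f(\varphi^*)T$. By (7) and $T\ge4^m$,

$$\frac{|g^TW|}{T}\le\sqrt2\,\|g\|2^{-m},\qquad \frac1T\Big|\sum_ka_k\rho_k\Big|\le C2^{-m}.$$

It remains to bound the noise term. Let $a_k^{m,l}$ be the weight of filter $l$ at time $k$ if the channel is then in stage $m$, and zero otherwise. It depends only on $x_1,\dots,x_k$, so it is $\mathscr F_k$-measurable. By (7), $\sum_k(a_k^{m,l})^2\le2^{2-l}4^m$ on every path.

For an integer $K\ge1$, the martingale series

$$M_K^{m,l}=\sum_ka_k^{m,l}\varepsilon_{k+1}1\{E[\varepsilon_{k+1}^2|\mathscr F_k]\le K\}$$

therefore converges a.s. and in $L^2$, and

$$E\sum_{m\ge1}\sum_{l\ge0}\frac{(M_K^{m,l})^2}{m^24^m}\le4K\sum_{m\ge1}m^{-2}\sum_{l\ge0}2^{-l}<\infty.$$

Hence, almost surely, $\sup_l|M_K^{m,l}|=o(m2^m)$ for every $K$. By A1), on almost every path some $K$ makes all the indicators equal to one. Dividing by $T\ge4^m$ proves (8). ∎

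### C. Proof of Lemma 3

*Channel $j$ under E1).* Suppose that stage $m$ never ends, and fix $l\ge1$. By (7), both $\sum_ka_k^2$ and $\sum_k|a_k|r_k$ are finite. So $W$ converges to some $W^l$ with $W^l(j)=0$ and $\|W^l\|\le\sqrt2\,2^m$.

Put $v^l=\mathbf e_j-W^l\in V_j$. Since $\Delta_k=(\mathbf e_j-W)^Tx_k$, (3) gives

$$|(v^l)^Tx_k|\le2^l|a_k|+2^m\omega(r_k)+2\eta_lr_k$$

for all large $k$ with $r_k\le1$. Thus $D(v^l,2^m,2\eta_l)<\infty$.

The bounded sequence $\{v^l\}$ has a limit point $v\in V_j$. Given any $\eta>0$, choose $l$ with $\|v-v^l\|+2\eta_l\le\eta$. Then

$$D(v,2^m,\eta)\le D(v^l,2^m,2\eta_l)<\infty,$$

which contradicts E1).

*Channel $j$ under E2).* Fix $m$ and $\tau$, and put $L=2^{m+1}$. If the channel is in stage $m$ at time $k$, let $v_k=\mathbf e_j-W$, where $W$ is the state of filter $0$ before that update. Otherwise let $v_k=\mathbf e_j$. Then $v_k\in V_j$ is $\mathscr F_k$-measurable and $\|v_k\|\le L$.

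Suppose that stage $m$ never ends. For large $k$ we have $\|v_{k+\tau}-v_k\|\le\sum_{s=k}^{k+\tau-1}|a_s|$, so (3) gives

$$\xi_k:=D_{k+\tau}(v_k,L,0)\le\Big(\sum_{s=k}^{k+\tau}|a_s|\Big)^2.$$

By (7), $\sum_k\xi_k<\infty$.

The variables $\xi_k$ lie in $[0,L^2]$ and are $\mathscr F_{k+\tau}$-measurable. Applying Lemma 4 to each residue class modulo $\tau$ gives $\sum_kE[\xi_k|\mathscr F_k]<\infty$ outside a null set. This contradicts E2). Only countably many pairs $(m,\tau)$ are involved, so one null set suffices.

*Channel $0$.* If $\liminf r_k>0$, then for some integer $L$ we have $D_k(\mathbf e_j,L,0)=0$ for all large $k$. This contradicts E0) and E1). By Lemma 4 it also contradicts E2), outside a null set. Hence $r_k\to0$ along a subsequence.

If a stage never ended, (7) would make $W$ bounded and force $a_k\to0$ in filter $0$. Along that subsequence, however, $\Delta_k\to1$ and $a_k\to1$. This is a contradiction. ∎

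### D. Proof of Theorem 5

Put $\beta=1/(3\sqrt n)$, and fix a filter $l\ge1$ with $\eta:=2^{-l}\le\beta/4$. Let $h=2^{-s}$, where $s$ is a large integer. All constants below are independent of $s$.

Consider the $2n$ balls with centers $\pm(\beta h/6)\mathbf e_i$ and radius $\beta h/(12\sqrt n)$. On each ball, $\beta h/12\le\|x\|\le\beta h/4$. For any vector $w$, choosing its largest coordinate gives a ball on which

$$w^Tx\ge\beta\|w\|\,\|x\|.\tag{18}$$

*Visit counts.* For the indicator of a set of probability $\mu$, the covariance at lag $k$ is at most $\phi_k\mu$ in absolute value. So every visit count has variance at most a constant times its mean.

Split time into windows of length $\ell=\lceil C_1h^{-n-1}\rceil$. Call a window *good* if $x_k$ visits every ball at least $1/h$ times in it. For large $C_1$, each expected count is at least $2/h$. By Chebyshev's inequality, a window is then bad with probability $O(h)$.

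Put $J=\lceil C_2h^{-3}\rceil$ and $N_s=J\ell\asymp h^{-n-4}$. Markov's and Chebyshev's inequalities and the Borel–Cantelli lemma give the following, almost surely, for all large $s$:

- at least half of the first $J$ windows are good;
- $\nu_s:=\#\{k\le N_s:r_k\le h\}=O(h^{-4})$.

*Progress in a good window.* Take a good window, other than the first, that lies within one stage $m$. Filter $l$ is active in it when $s$ is large. Let $G$ be the increase of the sum in (7) over the window. Let $\Lambda=\sum_k|a_k|r_k$, summed over the window, which bounds the displacement of $W$.

First let $j\ge1$ and $m\le s$. If $\Lambda>\beta/4$, then $G\ge\eta\beta/4$. Otherwise apply (18) to $w=\mathbf e_j-W$ at the start of the window, noting that $\|w\|\ge1$. At each visit to the chosen ball, $\Delta_k\ge3\beta r_k/4$, while the dead zone is at most $\beta r_k/2$. Hence $a_k\ge\eta\beta^2h/48$ at $1/h$ or more times. In both cases $G\ge c_1h$.

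Now let $j=0$ and $m\le2s$. If $\Lambda>1/h$, then $G\ge\eta/h$. Otherwise apply (18) to $w=-W$. At each visit to the chosen ball, $\Delta_k\ge11/12$ and the dead zone is at most $1/72$, so $a_k\ge\eta/2$. In both cases $G\ge c_1/h$, after decreasing $c_1$ if necessary.

By (7), the total increase in stage $m$ is at most $2\cdot4^m$. At most two windows meet a stage without lying inside it. Consequently, the stages $m\le s$ of a channel $j\ge1$ together meet at most $C_3h^{-3}$ good windows. The same holds for the stages $m\le2s$ of channel $0$. Here $C_3$ does not depend on $C_2$. Choosing $C_2>2C_3+2$ ensures that all these stages are completed by time $N_s$.

*Condition (5).* For the filter that completes stage $s$ of channel $j\ge1$, (7) and the Cauchy–Schwarz inequality give

$$\sum_{r_k>h}|a_k|\le h^{-2}\sum_k|a_k|r_k^2\le T/h,\qquad \sum_{r_k\le h}|a_k|\le\sqrt{2\nu_sT}.$$

Since $T\ge h^{-2}$, it follows that $|\bar A_{j,s}|\le C_42^s$.

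Choose an integer $s_0\ge1$ with $4C_44^{-s_0}\le1$. For large $s$ and $N\ge N_{s+s_0}$, we have $i_N\ge2(s+s_0)$, and therefore

$$|\bar A_{j,s}|\,i_N2^{-i_N}\le C_42^s\cdot4s\,4^{-s-s_0}\le s2^{-s}.$$

Thus $m_{j,N}\ge s$. Taking the largest such $s$ gives

$$m_{j,N}2^{-m_{j,N}}=O\big(N^{-1/(n+4)}\log N\big).$$

The regressors are ergodic and their support contains a ball around $\varphi^*$, so (14) holds. Now (9) and (10) yield (17). ∎
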